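# Linear convergence of proximal-like contraction methods for monotone variational inequalities with a random constant term

Claude

*Autonomous unpublished manuscript*

**Abstract** The general contraction methods of He, Liao and Wang converge for continuous monotone variational inequalities in $R^n$, but their distance to a solution has no worst-case rate. We prove a global linear rate when the constant term of the mapping is Gaussian with covariance $\sigma^2I$. No error bound, strong monotonicity or polyhedrality is assumed. The methods must satisfy a standard strengthening of their contraction inequality, with effective step sizes at least $\lambda>0$. Let $\Lambda=\sqrt nR/(\sigma\lambda)$. Outside an event of probability $\delta$, if a solution lies within distance $R$ of a fixed starting point, the distance to it is reduced by the factor $\varepsilon$ in $O\big((1+(\Lambda+\Lambda^2)/\delta)\log(2/\varepsilon)\big)$ iterations, for all $\varepsilon\in(0,1)$ simultaneously. The hidden constant depends only on the relaxation factor and the accepting rule. For $n\ge2$ and small $\delta$ and $\varepsilon$, box-constrained linear examples show that the dependence on all of $n,R,\sigma,\lambda,\delta$ is sharp. Restarting from averages removes the term $\Lambda^2$.

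**Keywords** Variational inequality · Monotone · Contraction methods · Linear convergence · Smoothed analysis

## 1 Introduction

Throughout, $\Omega\subset R^n$ is nonempty, closed and convex, and $F:R^n\to R^n$ is continuous and is monotone on $\Omega$. We look for $u^*\in\Omega$ with

$$VI(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge0,\quad\forall u\in\Omega. \tag{1.1}$$

He, Liao and Wang [8] treat a large family of approximate proximal point algorithms for (1.1) in one framework. From an iterate $u$ and a parameter $\beta>0$, such an algorithm produces a predictor $\tilde u\in\Omega$ and an *effective quadruplet*. In the Euclidean metric, and with the fourth member eliminated, this consists of two directions $d_1,d_2$ and a number $\varphi$ such that

$$(z-\tilde u)^T(d_2-d_1)\ge0,\quad\forall z\in\Omega, \tag{1.2a}$$

$$(\tilde u-u^*)^Td_2\ge\varphi-(u-\tilde u)^Td_1\quad\text{for every solution }u^*, \tag{1.2b}$$

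$$2\varphi\ge\|d_1\|^2+\kappa\|u-\tilde u\|^2, \tag{1.2c}$$

where $\kappa>0$ is fixed. With $P_\Omega$ the projection onto $\Omega$, their *general contraction methods* take the new iterate

$$u^+=P_\Omega\big[u-\alpha\big((1-t)d_1+td_2\big)\big],\qquad \alpha=\gamma\frac{\varphi}{\|d_1\|^2},\quad t\in[0,1],\ \gamma\in(0,2). \tag{1.3}$$

The main result of [8] (Theorems 3.1 and 3.2) says that each step decreases $\|u-u^*\|^2$ by at least $\gamma(2-\gamma)\varphi/2$. It also says that the iterates converge to a solution if $\beta_k\ge\beta_L>0$ and $d_2-\beta_kF(\tilde u^k)\to0$.

Three kinds of rates are known for these and related methods.

- *Worst-case rates.* Cai, Gu and He [4] proved an $O(1/k)$ bound for the gap at an averaged point. For residuals the order is $k^{-1/2}$ [5, 12], which is exact for the proximal point algorithm [7]; see [14, 18] for recent adaptive versions. These bounds do not control $\|u^k-u^*\|$. The mappings $F(u)=u^{2m+1}/(2m+1)$ on $[-1,1]$ show that this distance has no uniform rate.
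- *Linear rates under an error bound* [13, 16]. A maximal monotone operator is differentiable almost everywhere in the interior of its domain [10], so such a bound holds for almost every constant term. This argument does not quantify the rate.
- *Probabilistic rates for polyhedral problems*, in the spirit of smoothed analysis [15]. Anagnostides and Sandholm [2] bound the iteration count of the extragradient method and related methods by a polynomial times $\log(1/\varepsilon)$, with high probability, for matrix games with a perturbed payoff matrix. Xiong [17] gives a high-probability polynomial bound for a restarted primal-dual method on random linear programs. These are the closest results that we know.

We consider the problems $VI(\Omega,F_q)$, where

$$F_q(u)=F(u)-q,\qquad q\sim\mathcal N(\bar q,\sigma^2I). \tag{1.4}$$

The set $\Omega$, the mapping $F$ and the mean $\bar q$ are arbitrary. Theorem 3.3 shows that the unmodified methods (1.3) contract by a fixed factor in every $K(q)$ consecutive iterations, where

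$$\mathbb P\{K(q)>N\}\le C\,\frac{\Lambda+\Lambda^2}{N},\qquad \Lambda=\frac{\sqrt n\,R}{\sigma\lambda}. \tag{1.5}$$

Here $\lambda=\gamma\beta_L/2$, and the statement concerns solutions within distance $R$ of the starting point. The absolute constant $C$ is large, and we have not tried to reduce it. Condition (1.2b) is needed in the stronger form (2.1), which the standard quadruplets satisfy. The limit condition on $d_2$ is not needed.

The tail $1/N$ cannot be obtained by inserting an error bound into the classical analysis. Already for $F=0$ on a box, the error bound modulus exceeds $x$ with probability of order $1/x$. The classical iteration count is quadratic in this modulus, which gives only the tail $N^{-1/2}$. We show instead that $N$ slow iterations force one of two events. Either the solution has sensitivity of order $N$ to $q$ in one direction, or it has sensitivity of order $\sqrt N$ in two independent directions. Each event has probability $O(1/N)$. The underlying idea, that the minors of the Jacobian of a bounded monotone map are integrable, comes from Alberti and Ambrosio [1].

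Two standard tools are used. For Lemma 1.1 see [11]. The two parts of Lemma 1.2 follow from the area formula [6] and from Besicovitch's covering theorem [9, Chap. 2].

**Lemma 1.1** *Let $\Omega'\subset\Omega$ be nonempty, compact and convex, and let $\tau>0$. For each $x\in R^n$, the variational inequality on $\Omega'$ with the mapping $u\mapsto\tau F(u)+u-x$ has a unique solution $T_\tau(x)$. The map $T_\tau$ is firmly nonexpansive:*

$$\|T_\tau(x)-T_\tau(x')\|^2\le(x-x')^T(T_\tau(x)-T_\tau(x')).$$

*If $J$ is firmly nonexpansive, then $J$ and $I-J$ are monotone and nonexpansive.*

**Lemma 1.2** (a) *If $\Phi:R^d\to R^d$ is Lipschitz, $A$ is a Borel set and $g\ge0$ is a Borel function, then $\int_{\Phi(A)}g\le\int_A(g\circ\Phi)\,|\det\Phi'|$.*

(b) *Let $\nu$ be a Radon measure on $R^d$ and let $f\ge0$ be $\nu$-integrable. Let $f^*(x)$ be the supremum of the $\nu$-averages of $f$ over balls centered at $x$. Then $\nu\{f^*\ge a\}\le C_d\,a^{-1}\int f\,d\nu$ for all $a>0$, where $C_d$ depends only on $d$.*

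Section 2 derives the one inequality that we need from the methods. Section 3 proves the linear rate, and Sect. 4 shows that it is sharp. Section 5 contains some final comments.

## 2 The basic inequality of the general contraction methods

Following Cai, Gu and He [4], we compare the predictor with all points of $\Omega$, and require

$$(\tilde u-z)^Td_2\ge\beta(\tilde u-z)^TF(z)+\varphi-(u-\tilde u)^Td_1,\quad\forall z\in\Omega. \tag{2.1}$$

Taking $z=u^*$ gives (1.2b). Table 1 lists the standard choices. They cover the four types of problems tested in [8].

**Table 1** Standard quadruplets, with $\tilde u=P_\Omega[u-\beta F(v)]$ and $e=u-\tilde u$

| Case | $d_1$ | $d_2$ | $\varphi$ |
|---|---|---|---|
| General $F$, any $v$ | $e-\beta(F(v)-F(\tilde u))$ | $\beta F(\tilde u)$ | $e^Td_1$ |
| $F$ affine with matrix $M$, $M+M^T\succeq0$, $v=u$ | $e+\beta M^Te$ | $\beta F(u)+\beta M^Te$ | $e^Te$ |
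| $F=\nabla f$, $f$ convex, $v=u$ | $e$ | $\beta F(u)$ | $e^Te-\beta e^T(F(u)-F(\tilde u))$ |

In each row $d_2-d_1=\beta F(v)-e$, so (1.2a) is the characterization of the projection. The left side of (2.1) minus its right side equals $\beta$ times, respectively,

$$(\tilde u-z)^T(F(\tilde u)-F(z)),\qquad (u-z)^TM(u-z),$$

and

$$(u-z)^TF(u)+(z-\tilde u)^TF(z)+(\tilde u-u)^TF(\tilde u).$$

All three are nonnegative, the last by adding three gradient inequalities.

Condition (1.2c) is enforced by an accepting rule. In the first row, the rule $\beta\|F(v)-F(\tilde u)\|\le\nu\|e\|$ with $\nu<1$ gives $\kappa=1-\nu^2$. If $F$ is $L$-Lipschitz and $v=u$, every $\beta\le\nu/L$ is accepted.

**Definition 2.1** Let $\lambda>0$ and $c\in(0,1]$. A sequence $\{u^k\}$ is *$(\lambda,c)$-admissible* for $VI(\Omega,F)$ if there are $\tilde u^k\in\Omega$ and $\lambda_k\ge\lambda$ such that, for all $k\ge0$ and $z\in\Omega$,

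$$2\lambda_k(\tilde u^k-z)^TF(z)\le\|u^k-z\|^2-\|u^{k+1}-z\|^2-c\big(\|u^k-\tilde u^k\|^2+\|u^k-u^{k+1}\|^2\big). \tag{2.2}$$

For every solution $u^*$, the distance $\|u^k-u^*\|$ is then nonincreasing. The next lemma is essentially the estimate of [4, 8]. We prove it to fix the constants.

**Lemma 2.1** *Suppose that (1.2a), (1.2c) and (2.1) hold in every iteration and that $\beta_k\ge\beta_L$. Then the sequence generated by (1.3) is admissible with*

$$\lambda=\frac{\gamma\beta_L}{2},\qquad c=\frac{\gamma(2-\gamma)\kappa}{4(1+\gamma\kappa)}. \tag{2.3}$$

*The same holds for the extended method $u^+=u-\alpha d_1$ of [8].*

*Proof* If $d_1=0$, then (1.2a), (1.2c) and (2.1) give $u=\tilde u$ and $(u-z)^TF(z)\le0$ on $\Omega$. Thus $u$ is a solution, and we continue with the constant sequence, which satisfies (2.2).

Otherwise let $d=(1-t)d_1+td_2$ and $z\in\Omega$. The projection gives

$$\|u-z\|^2-\|u^+-z\|^2\ge\|u-u^+\|^2+2\alpha(u^+-z)^Td.$$

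For the extended method this is an equality, with $d=d_1$. We also have

$$(u^+-z)^Td\ge\beta(\tilde u-z)^TF(z)+\varphi+(u^+-u)^Td_1.$$

For $d=d_1$ this follows from (2.1) and from (1.2a) at $z$. For $d=d_2$ it follows from (2.1) and from (1.2a) at $u^+\in\Omega$. The general case is a convex combination. With $\varpi=\|u-u^+-\alpha d_1\|^2$ we obtain

$$\|u-z\|^2-\|u^+-z\|^2\ge2\alpha\beta(\tilde u-z)^TF(z)+2\alpha\varphi-\alpha^2\|d_1\|^2+\varpi. \tag{2.4}$$

The last three terms add up to $(2-\gamma)\alpha\varphi+\varpi$. By (1.2c), $\alpha\ge\gamma/2$ and $\|u-\tilde u\|^2\le4\alpha\varphi/(\gamma\kappa)$. Moreover,

$$\|u-u^+\|^2\le2\alpha^2\|d_1\|^2+2\varpi\le4\alpha\varphi+2\varpi.$$

Since $c\le1/2$, inequality (2.2) follows with $\lambda_k=\alpha_k\beta_k$. □

*Remark 2.1* In the first row of Table 1, the accepting rule gives $\|d_1\|\le2\|e\|$. Hence (2.4) with $\alpha=1$ shows that the unit-step methods are $(\beta_L,\kappa/9)$-admissible. They include the proximal point algorithm and the extragradient method. The extended method in a metric $G$ reduces to the Euclidean case under $u\mapsto G^{1/2}u$. The results below then hold in the $G$-norm, with covariance $\sigma^2G$ in (1.4).

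## 3 Linear convergence of the general contraction methods

Fix $\bar u\in R^n$ and $R>0$. We study admissible sequences for $VI(\Omega,F_q)$ and solutions $u^*$ of this problem such that

$$\|u^*-\bar u\|\le R,\qquad\|u^0-u^*\|\le R. \tag{3.1}$$

For a fixed starting point one can take $\bar u=u^0$. Let

$$\Omega'=\{u\in\Omega\mid\|u-\bar u\|\le3R\}.$$

We may assume that this set is nonempty. Let $T_\tau$ be as in Lemma 1.1. A point $u^*$ solves $VI(\Omega',F_q)$ if and only if $u^*=T_\tau(u^*+\tau q)$. For such a point and for $\rho>0$, define

$$p_\tau(h)=\frac{T_\tau(u^*+\tau q+\rho h)-u^*}{\rho}. \tag{3.2}$$

Then $p_\tau(0)=0$ and $\|p_\tau(h)\|^2\le h^Tp_\tau(h)$. We use the absolute constants

$$\eta=10^{-8},\qquad b=(\eta/5)^4.$$

**Definition 3.1** Let $d\in\{1,2\}$, and let $\Gamma$ be a $d\times n$ matrix with independent standard normal entries. A continuous map $p:R^n\to R^n$ is *$d$-thick* if, with probability at least $1/16$, the set

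$$\{\Gamma p(\Gamma^T\zeta)\mid\zeta\in R^d,\ \|\zeta\|\le1\}$$

has $d$-dimensional volume at least $b$. We write $Q(d,\tau)$ for the set of all $q$ such that $p_\tau$ is $d$-thick for some solution $u^*$ of $VI(\Omega',F_q)$ and some $\rho\in(0,3R]$.

The matrix $\Gamma$ is only a device of the proof. The sets $Q(d,\tau)$ are deterministic and do not depend on the method.

### 3.1 The consequences of slow progress

In this subsection $q$ is fixed. Suppose that a $(\lambda,c)$-admissible sequence and a solution $u^*$ satisfy (3.1) and

$$\|u^N-u^*\|^2>(1-c\eta^2)\|u^0-u^*\|^2. \tag{3.3}$$

Then $\rho=\|u^0-u^*\|$ is positive. We use this $\rho$ in (3.2) and put

$$x^k=\frac{u^k-u^*}{\rho},\qquad w^k=\frac{\tilde u^k-u^*}{\rho},\qquad\Delta_k=\|x^k\|^2-\|x^{k+1}\|^2.$$

Indices in sums range over $0,\dots,N-1$ unless stated otherwise. Setting $z=u^*$ in (2.2) gives

$$\Delta_k\ge0,\qquad\sum_k\Delta_k\le\eta^2,\qquad\sum_k\big(\|x^k-w^k\|^2+\|x^k-x^{k+1}\|^2\big)\le\eta^2. \tag{3.4}$$

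In particular, $0.99\le\|w^k\|\le1.01$ and $\tilde u^k\in\Omega'$ for $k<N$.

Take any $\tau>0$ and $h\in R^n$, and let $p=p_\tau(h)$ and $z=u^*+\rho p$. The definition of $T_\tau$ gives

$$\tau(\tilde u^k-z)^TF_q(z)\ge\rho^2(w^k-p)^T(h-p).$$

Therefore (2.2) yields

$$\frac{2\lambda_k}{\tau}(w^k-p)^T(h-p)\le\|x^k-p\|^2-\|x^{k+1}-p\|^2=\Delta_k-2(x^k-x^{k+1})^Tp. \tag{3.5}$$

For a nonempty set $B$ of indices, define its weight and its average by

$$\Upsilon_B=\sum_{k\in B}\lambda_k,\qquad\bar w_B=\frac1{\Upsilon_B}\sum_{k\in B}\lambda_kw^k.$$

We omit the subscript for the set of all indices. Thus $\Upsilon\ge\lambda N$, and we put $\pi_k=\lambda_k/\Upsilon$. A *block* is a nonempty set of consecutive indices. The area of the parallelogram spanned by $w$ and $w'$ is denoted by $\|w\wedge w'\|$.

The first lemma says that a sequence with small averages on all long blocks spends a fixed proportion of its weight away from any line.

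**Lemma 3.1** *Assume (3.3), and suppose that $\|\bar w_B\|<2\eta$ for every block with $\Upsilon_B\ge\Upsilon/4$. Then*

$$\sum_{k,l}\pi_k\pi_l\|w^k\wedge w^l\|\ge\frac1{700}. \tag{3.6}$$

*Proof* Fix a unit vector $e$. Call an index $k$ *positive* if $\|w^k-e\|\le0.1$, *negative* if $\|w^k+e\|\le0.1$, and *lateral* otherwise. Let $W$ be the total weight of the lateral indices. We claim that

$$W\ge\Upsilon/58. \tag{3.7}$$

Partition the indices into blocks as follows. A new block begins at the first non-lateral index, and at each later non-lateral index whose sign differs from that of the preceding non-lateral index. Apart from a possible initial block of lateral indices, the blocks have alternating signs.

Call a block *pure* if its lateral indices carry at most $1/25$ of its weight. The other blocks have total weight at most $25W$. If no block is pure, (3.7) follows.

Otherwise let $B$ be a pure block of largest weight. Replacing $e$ by $-e$ if necessary, assume that $B$ is positive. Its average $h=\bar w_B$ satisfies

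$$\|h-e\|\le0.1+2.01/25\le0.2.$$

The hypothesis therefore gives $\Upsilon_B<\Upsilon/4$.

Put $\tau=2\Upsilon_B/25$ and $p=p_\tau(h)$, and let $i$ be the first index of $B$. Summing (3.5) over $B$ gives $25\|h-p\|^2\le\|x^i-p\|^2$. Since $\|x^i-h\|\le0.31$, we get $\|h-p\|\le0.08$. Consequently

$$\|p-e\|\le0.28,\qquad\frac{\|h-p\|}{\tau}\le\frac1{\Upsilon_B},\qquad\|w^k-p\|\le2.3.$$

With this $p$, (3.5) shows that for every index $k$,

$$\|x^{k+1}-p\|^2-\|x^k-p\|^2\le4.6\,\lambda_k/\Upsilon_B. \tag{3.8}$$

Consider any positive block that is not the last block. Let $j$ be its last positive index, and let $l$ be the first index of the next block. By (3.4), $\|x^{j+1}-p\|\le0.4$ and $\|x^l-p\|\ge1.6$. Summing (3.8) over $j<k<l$ shows that these indices, all of which are lateral, have weight at least $\Upsilon_B/2$.

If there are $m$ such positive blocks, then $m\Upsilon_B\le2W$. There are at most $2m+2$ signed blocks. Hence the pure blocks have total weight at most $(2m+2)\Upsilon_B\le4W+\Upsilon/2$. It follows that $\Upsilon\le29W+\Upsilon/2$, which is (3.7).

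Because $0.99\le\|w^k\|\le1.01$, a lateral $w^k$ has distance greater than $0.09$ from the line spanned by $e$. Taking $e=w^l/\|w^l\|$ gives

$$\sum_k\pi_k\|w^k\wedge w^l\|\ge\frac{0.09\cdot0.99}{58}>\frac1{700}$$

for every $l$, and (3.6) follows. □

**Theorem 3.1** *If a $(\lambda,c)$-admissible sequence for $VI(\Omega,F_q)$ and a solution $u^*$ satisfy (3.1) and (3.3), then*

$$q\in Q(1,\lambda N/4)\cup Q(2,\lambda\sqrt N).$$

*Proof* For $p=p_\tau(h)$ write $s=h^Tp$, so that $\|p\|\le\sqrt s$. We shall use the elementary facts

$$(w-p)^T(h-p)\ge h^Tw-s-2\sqrt s\quad\text{if }\|w\|\le2, \tag{3.9}$$

and

$$2\eta\le s+4\sqrt s+\eta\quad\Longrightarrow\quad s\ge(\eta/5)^2=\sqrt b. \tag{3.10}$$

*Case 1: some block $B$ has $\Upsilon_B\ge\Upsilon/4$ and $\|\bar w_B\|\ge2\eta$.* Take $\tau=\lambda N/4\le\Upsilon_B$. The sum over $B$ of the right side of (3.5) is at most $\eta^2+4\|p\|$. By (3.9),

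$$h^T\bar w_B\le s+4\sqrt s+\eta,\quad\forall h\in R^n.$$

Let $d=1$ and $h=\Gamma^T$. With probability greater than $0.15$ we have $h^T\bar w_B\ge\|\bar w_B\|\ge2\eta$, and then $s\ge\sqrt b$. The continuous function $\zeta\mapsto\Gamma p_\tau(\Gamma^T\zeta)$ takes the values $0$ and $s$ at $\zeta=0$ and $\zeta=1$. Thus $p_\tau$ is 1-thick.

*Case 2: there is no such block.* Then $\|\bar w\|<2\eta$, and (3.6) holds. Take $\tau=\lambda\sqrt N$, so that $\tau/\Upsilon\le1/\sqrt N$. Sum (3.5) over the indices with $h^Tw^k>0$. By (3.4), $\sum_k\|x^k-x^{k+1}\|\le\eta\sqrt N$. Together with (3.9), this gives, for all $h$,

$$\sum_k\pi_k(h^Tw^k)_+\le s+2\sqrt s+\frac{\eta^2+2\eta\sqrt{Ns}}{2\sqrt N}\le s+4\sqrt s+\eta. \tag{3.11}$$

Let $d=2$, and define

$$Z=\sum_{k,l}\pi_k\pi_l\,|\det(\Gamma w^k,\Gamma w^l)|,\qquad V=\sum_k\pi_k\|\Gamma w^k\|.$$

The absolute determinant of a $2\times2$ standard normal matrix has mean $1$ and second moment $2$. Hence $\mathbb EZ$ is the left side of (3.6), and $\mathbb EZ^2\le2(\mathbb EZ)^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\mathbb P\{Z\ge\mathbb EZ/2\}\ge1/8$.

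Also $\mathbb EV\le2$ and $\mathbb E\|\Gamma\bar w\|\le3\eta$. By Markov's inequality, with probability at least $1/16$ we have simultaneously

$$Z\ge1/1400,\qquad V\le64,\qquad\|\Gamma\bar w\|\le96\eta.$$

Fix such a $\Gamma$. Let $\zeta\in R^2$ be a unit vector and let $h=\Gamma^T\zeta$. For $y,y'\in R^2$,

$$|\det(y,y')|\le|\zeta^Ty|\,\|y'\|+\|y\|\,|\zeta^Ty'|.$$

Thus $\sum_k\pi_k|h^Tw^k|\ge Z/(2V)>5\cdot10^{-6}$, and

$$\sum_k\pi_k(h^Tw^k)_+=\frac12\Big(\sum_k\pi_k|h^Tw^k|+\zeta^T\Gamma\bar w\Big)\ge2\eta.$$

By (3.10) and (3.11), the map $\Phi(\zeta)=\Gamma p_\tau(\Gamma^T\zeta)$ satisfies $\zeta^T\Phi(\zeta)\ge\sqrt b$ on the whole unit circle.

For $\|y\|<\sqrt b$, the field $\Phi-y$ points outward on that circle, so it vanishes somewhere in the disc by Brouwer's theorem. The image of the unit disc therefore contains an open disc of radius $\sqrt b$. Thus $p_\tau$ is 2-thick. □

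### 3.2 The probability of the exceptional sets

Let $\mathcal G$ be the standard Gaussian measure on $R^n$, and let $g$ be its density.

**Lemma 3.2** *Let $J:R^n\to R^n$ be monotone and Lipschitz, with $\|J(y)\|\le r$ for all $y$. Let $X=J'$, which exists almost everywhere, and put*

$$D_1=\operatorname{tr}X,\qquad D_2=(\operatorname{tr}X)^2-\operatorname{tr}(X^2).$$

*Then $\int D_1\,d\mathcal G\le r\sqrt n$ and $\int D_2\,d\mathcal G\le3r^2n$.*

*Proof* Mollification preserves the hypotheses, and the Jacobians of the mollified maps converge boundedly almost everywhere. We may therefore assume that $J$ is smooth with bounded derivatives.

Write $\mathbb E$ for integration with respect to $\mathcal G$, and let $f(y)=y^TJ(y)$. We use the Gaussian integration by parts formula $\mathbb E\operatorname{div}U=\mathbb E\,y^TU$. First,

$$\mathbb ED_1=\mathbb Ef\le r\sqrt n.$$

Direct differentiation gives

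$$D_2=\operatorname{div}(D_1J-XJ),\qquad\operatorname{div}(fJ)=y^TXJ+\|J\|^2+fD_1.$$

Integrating both identities by parts, we get

$$\mathbb ED_2=\mathbb E\big[fD_1-y^TXJ\big]=\mathbb E\big[2fD_1-f^2+\|J\|^2\big].$$

Monotonicity gives $D_1\ge0$, and $2f\le r(\|y\|^2+n)/\sqrt n$. Finally,

$$\mathbb E\big[(\|y\|^2+n)D_1\big]=\mathbb E\big[f\cdot(\|y\|^2+n-2)\big]\le r\sqrt n\,\sqrt{(2n-2)^2+2n}\le2rn^{3/2}.$$

Hence $\mathbb ED_2\le2r^2n+r^2\le3r^2n$. □

**Theorem 3.2** *The sets $Q(d,\tau)$ are Borel sets. There is an absolute constant $C$ such that, under (1.4),*

$$\mathbb P\{q\in Q(d,\tau)\}\le C\Big(\frac{\sqrt n\,R}{\sigma\tau}\Big)^d,\qquad d=1,2,\quad\tau>0. \tag{3.12}$$

*Proof* Define

$$J(y)=\frac{T_\tau(\bar u+\tau\bar q+\tau\sigma y)-\bar u}{\tau\sigma},\qquad r=\frac{3R}{\tau\sigma}.$$

The map $J$ is firmly nonexpansive, and $\|J(y)\|\le r$ for all $y$. Let $Y$ be the set of all $y$ such that the map $h\mapsto(J(y+sh)-J(y))/s$ is $d$-thick for some $s\in(0,r]$.

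Make the substitution

$$y=\frac{q-\bar q}{\sigma}+\frac{u^*-\bar u}{\tau\sigma},\qquad s=\frac\rho{\tau\sigma}.$$

The equation $u^*=T_\tau(u^*+\tau q)$ becomes $(q-\bar q)/\sigma=y-J(y)$, and (3.2) becomes $(J(y+sh)-J(y))/s$. Therefore

$$Q(d,\tau)=\bar q+\sigma(I-J)(Y). \tag{3.13}$$

Volume is upper semicontinuous under Hausdorff convergence of compact sets. By Fatou's lemma, the pairs $(y,s)$ that give a $d$-thick map thus form a closed subset of $R^n\times(0,r]$. Hence $Y$ and $Q(d,\tau)$ are countable unions of compact sets.

If $d>n$, then $Y$ is empty. If $r\sqrt n>1$, then (3.12) is trivial for $C\ge9$. So assume $d\le n$ and $r\sqrt n\le1$, and put $Y_0=\{y\in Y\mid\|y\|\le2/r\}$. We first show that

$$\mathcal G(Y_0)\le C'(r\sqrt n)^d \tag{3.14}$$

with an absolute constant $C'$.

Let $f_\Gamma(y)=\det(\Gamma J'(y)\Gamma^T)$, with the value $0$ where $J$ is not differentiable. This function is nonnegative, because the matrix has a positive semidefinite symmetric part. Since the rows of $\Gamma$ are independent standard normal vectors, $\mathbb E_\Gamma f_\Gamma=D_d$ almost everywhere. Define

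$$f_\Gamma^*(y)=\sup_{s>0}\frac{\int_{\|\zeta\|\le s}f_\Gamma(y+\Gamma^T\zeta)\,g(y+\Gamma^T\zeta)\,d\zeta}{\int_{\|\zeta\|\le s}g(y+\Gamma^T\zeta)\,d\zeta}.$$

Almost surely $\Gamma$ has rank $d$. For each $y_0\in\ker\Gamma$, apply Lemma 1.2(b) to the measure $g(y_0+\Gamma^T\zeta)\,d\zeta$ on $R^d$. Integrate over $y_0$ and then over $\Gamma$. By Lemma 3.2, for every $a>0$,

$$\int\mathbb P_\Gamma\{f_\Gamma^*(y)\ge a\}\,d\mathcal G(y)\le\frac{C_d}{a}\int D_d\,d\mathcal G\le\frac{3C_d}{a}(r\sqrt n)^d. \tag{3.15}$$

By Fubini's theorem, almost every $y$ has the following property: for almost every $\Gamma$, the map $J$ is differentiable at $y+\Gamma^T\zeta$ for almost every $\zeta$. Take such a $y\in Y_0$, together with a corresponding $s\le r$.

Each of the events $\|\Gamma y\|>12\|y\|$ and $\|\Gamma\|_F>12\sqrt n$ has probability at most $2/144$. Hence, with probability at least $1/32$, neither event occurs and the image of $\{\|\zeta\|\le s\}$ under $\zeta\mapsto\Gamma J(y+\Gamma^T\zeta)$ has volume at least $bs^d$.

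For almost every such $\Gamma$, Lemma 1.2(a) shows that the Lebesgue average of $f_\Gamma(y+\Gamma^T\zeta)$ over this ball is at least $b/4$. On the same ball,

$$\Big|\log\frac{g(y+\Gamma^T\zeta)}{g(y)}\Big|\le r\|\Gamma y\|+\frac12r^2\|\Gamma\|_F^2\le96.$$

Thus $f^*_\Gamma(y)\ge a$, where $a=\exp(-192)\,b/4$. The left side of (3.15) is then at least $\mathcal G(Y_0)/32$, which proves (3.14).

It remains to pass from $Y$ to its image. If $y\in Y$ and $\|y-J(y)\|\le1/r$, then $y\in Y_0$, because $r\le1$. On $Y_0$ we have $g(y-J(y))\le\exp(2)\,g(y)$. Since $I-J$ is nonexpansive, Lemma 1.2(a) and Chebyshev's inequality give

$$\mathcal G\big((I-J)(Y)\big)\le\exp(2)\,\mathcal G(Y_0)+\mathcal G\{\|y\|>1/r\}\le\exp(2)\,C'(r\sqrt n)^d+nr^2.$$

As $nr^2\le(r\sqrt n)^d$, the assertion follows from (3.13). □

### 3.3 The convergence rate

We can now state the main result. Recall that $\Lambda=\sqrt nR/(\sigma\lambda)$.

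**Theorem 3.3** *Let $\Omega$ be nonempty, closed and convex, and let $F$ be continuous and monotone on $\Omega$. Fix $\bar u\in R^n$ and $R,\lambda>0$. There is a Borel function $K:R^n\to\{1,2,\dots,\infty\}$ with the following properties.*

(a) *If $K=K(q)$ is finite, then every $(\lambda,c)$-admissible sequence for $VI(\Omega,F_q)$ and every solution $u^*$ with (3.1) satisfy*

$$\|u^{k+K}-u^*\|^2\le(1-c\eta^2)\|u^k-u^*\|^2,\quad\forall k\ge0. \tag{3.16}$$

(b) *There is an absolute constant $C$ such that, for every $\bar q$ and $\sigma>0$ in (1.4),*

$$\mathbb P\{K(q)>N\}\le C\,\frac{\Lambda+\Lambda^2}{N},\qquad N=1,2,\dots. \tag{3.17}$$

*In particular, this applies to the general contraction methods under the hypotheses of Lemma 2.1, with $\lambda$ and $c$ given by (2.3).*

*Proof* Let $Q_N=Q(1,\lambda N/4)\cup Q(2,\lambda\sqrt N)$. Let $K(q)$ be the least $N$ with $q\notin Q_N$, or $\infty$ if there is none.

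Every tail of the sequence is admissible and satisfies (3.1), because the distance to $u^*$ is nonincreasing. If (3.16) failed for some $k$, Theorem 3.1 applied to that tail would give $q\in Q_K$. This proves (a).

By Theorem 3.2, $\mathbb P\{K>N\}\le\mathbb P\{q\in Q_N\}$ is at most an absolute constant times $4\Lambda/N+\Lambda^2/N$. This proves (b). □

**Corollary 3.1** *Consider $(\lambda,c)$-admissible sequences for $VI(\Omega,F_q)$ under (1.4). The following statements hold with an absolute constant $C$.*

(a) *Let $\delta\in(0,1)$. Outside an event of probability at most $\delta$, every solution with (3.1) satisfies $\|u^k-u^*\|\le\varepsilon\|u^0-u^*\|$ whenever $\varepsilon\in(0,1)$ and*

$$k\ge\frac Cc\Big(1+\frac{\Lambda+\Lambda^2}{\delta}\Big)\log\frac2\varepsilon. \tag{3.18}$$

(b) *Suppose that $\operatorname{diam}\Omega\le R$, that $u^0\in\Omega$, and that the iterates are measurable in $q$. Let $\Omega_q^*$ be the solution set. Then*

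$$\mathbb E\operatorname{dist}(u^k,\Omega^*_q)\le\frac{CR(1+\Lambda)^2}{c\,k},\quad\forall k\ge1.$$

*Proof* Write the right side of (3.17) as $A/N$. Iterating (3.16) gives

$$\|u^k-u^*\|\le2\exp\Big(-\frac{c\eta^2k}{2K}\Big)\|u^0-u^*\|. \tag{3.19}$$

Since $K\le\lceil A/\delta\rceil$ with probability at least $1-\delta$, part (a) follows.

For (b), take $\bar u\in\Omega$. A solution exists for every $q$, and (3.1) holds. For every real $x>0$ we have $\mathbb P\{K>x\}\le(1+2A)/x$. Thus, for $m>0$,

$$\mathbb E\exp(-m/K)=\int_0^\infty\mathbb P\{K>m/x\}\exp(-x)\,dx\le\frac{1+2A}{m}.$$

Take $m=c\eta^2k/2$ and use (3.19). □

The term $\Lambda^2$ comes from iterates that circle around the solution, and averaging removes it. Restarting from averages is a known device under error bounds; see [3].

**Theorem 3.4** *Let $N\ge1$, and let $q$ be as in (1.4). Outside an event of probability at most $C\Lambda/N$, with $C$ absolute, every $(\lambda,c)$-admissible sequence for $VI(\Omega,F_q)$ and every solution with (3.1) satisfy*

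$$\|\hat u-u^*\|\le\frac12\|u^0-u^*\|,\qquad\text{where}\quad\hat u=\frac{\sum_{k<N}\lambda_k\tilde u^k}{\sum_{k<N}\lambda_k}.$$

*Outside the same event, a method restarted from $\hat u$ after every $N$ iterations therefore at least halves its distance to $u^*$ at each restart.*

*Proof* By Theorem 3.2, it suffices to show that a violation implies $q\in Q(1,\tau)$ with $\tau=\lambda N/4$. A violation forces $\rho=\|u^0-u^*\|>0$, by (2.2).

Summing (2.2) gives

$$(\hat u-z)^TF_q(z)\le\frac{\|u^0-z\|^2}{2\lambda N},\quad\forall z\in\Omega.$$

By monotonicity the same inequality holds with $u^*$ in place of $\hat u$. Hence it holds for every point of the segment between them. That segment contains a point $u^*+\rho w\in\Omega'$ with $\|w\|=1/2$.

Take $z=u^*+\rho p$ with $p=p_\tau(h)$, and let $s=h^Tp$. As in the derivation of (3.5),

$$(w-p)^T(h-p)\le\frac{(1+\sqrt s)^2}{8}\le\frac{1+s}{4}.$$

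If $h^Tw\ge1/2$, then (3.9) gives $\frac54s+2\sqrt s\ge\frac14$, and so $s\ge1/100$. For a standard normal $h$ this happens with probability greater than $0.15$. As in Case 1 of Theorem 3.1, $p_\tau$ is 1-thick.

The exceptional set does not depend on the starting point, so the conclusion applies after every restart. □

## 4 Test examples attaining the bound

We use the method that [8] recommends for nonlinear problems. It corresponds to the first row of Table 1 with $v=u$ and $t=1$, here with constant $\beta>0$ and $\gamma\in[1,2)$:

$$\tilde u^k=P_\Omega[u^k-\beta F_q(u^k)],\qquad u^{k+1}=P_\Omega[u^k-\lambda_kF_q(\tilde u^k)],\qquad\lambda_k=\alpha_k\beta. \tag{4.1}$$

We take $\lambda=\gamma\beta/2$ and

$$\Omega=[-a,a]^n,\qquad a=R/\sqrt n,\qquad u^0=\bar u=\bar q=0.$$

Then (3.1) holds for every solution.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Fix $n\ge2$, $R,\sigma,\beta>0$ and $\gamma\in[1,2)$. For every sufficiently small $\delta>0$ there is a linear monotone $F$, with Lipschitz constant at most $1/(2\beta)$, such that with probability at least $\delta$ the problem $VI(\Omega,F_q)$ has a unique solution $u^*$ and the iterates (4.1) satisfy*

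$$\|u^k-u^*\|\ge\frac{R}{8\sqrt n}\Big(1-\frac{C\delta}{\Lambda+\Lambda^2}\Big)^k,\quad\forall k\ge0. \tag{4.2}$$

*Proof* Below, $\mu>0$ is a parameter that tends to zero with $\delta$, all other data being fixed. The numbers $c_1,c_2$ are positive absolute constants.

*The case $\Lambda\ge1$.* Let $F(u)=\mu Mu$, where $M_{ij}=\operatorname{sign}(j-i)$. The matrix $M$ is skew-symmetric, $\|M\|\le n$, and $|(Mu)_l|\le na$ on $\Omega$. Take $\mu$ so small that $\beta\mu n\le1/2$ and $\mu na\le\sigma/(2n)$. With $e=u^k-\tilde u^k$ we have $\varphi=\|e\|^2$ and $\|d_1\|^2=\|e\|^2+\beta^2\mu^2\|Me\|^2$. Hence $\beta/2\le\lambda_k\le2\beta$.

For $i<j$, let $E_{ij}$ be the event defined by two conditions:

- $|q_l|\ge\sigma/n$ for all $l\ne i,j$;
- $q_i=\mu(Mu^*)_i$ and $q_j=\mu(Mu^*)_j$ for a point $u^*$ with $u_l^*=a\operatorname{sign}(q_l)$ for $l\ne i,j$ and $(u^*_i,u^*_j)\in[a/8,a/4]^2$.

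The first condition has probability at least $1-2/\sqrt{2\pi}>1/5$. Given the other coordinates, the second puts $(q_i,q_j)$ in a square of area $\mu^2a^2/64$, on which $|q_i|,|q_j|\le\sigma/(2n)$. The events $E_{ij}$ are therefore disjoint. Their union has probability at least an absolute constant times $n^2\mu^2a^2/\sigma^2$, and hence at least $c_1(\beta\mu\Lambda)^2$. Choose $\mu$ so that this last number equals $\delta$.

Suppose that $E_{ij}$ occurs. For $l\ne i,j$, the $l$-th component of $F_q$ has sign opposite to $u_l^*$ and modulus at least $\sigma/(2n)$, everywhere on $\Omega$. So every solution lies on the face where $u_l=u_l^*$ for all $l\ne i,j$. On this face, the two free components of $F_q$ form a nonzero rotation field about the interior point $(u_i^*,u_j^*)$. Thus $u^*$ is the unique solution.

The same sign property shows that $u^k$ and $\tilde u^k$ lie on this face for all $k\ge k_0=\lceil4na/(\beta\sigma)\rceil$. In the first $k_0$ steps, each free coordinate moves by at most $4\beta\mu na\,k_0$, which tends to zero with $\mu$.

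Identify $(u_i^k-u_i^*,u_j^k-u_j^*)$ with a complex number $z_k$. For small $\mu$,

$$a/8\le|z_k|\le0.4a,\qquad0\le k\le k_0.$$

For $k\ge k_0$, the modulus $|z_k|=\|u^k-u^*\|$ is nonincreasing. The disc of radius $0.75a$ about $(u_i^*,u_j^*)$ lies in $[-a,a]^2$. For small $\mu$ the projections in (4.1) therefore do not alter the free coordinates, and

$$z_{k+1}=\big(1-\lambda_k\beta\mu^2+\sqrt{-1}\,\lambda_k\mu\big)z_k,\qquad k\ge k_0.$$

Consequently $|z_k|\ge(a/8)(1-2\beta^2\mu^2)^k$ for all $k$. Since $2\beta^2\mu^2=2\delta/(c_1\Lambda^2)$ and $\Lambda\ge1$, inequality (4.2) follows.

*The case $\Lambda<1$.* Let $F(u)=\mu u$ with $\beta\mu\le1/2$. The solution is unique, and $\lambda_k=\gamma\beta/(1-\beta\mu)$ until it is reached.

For small $\mu$, the probability that some $q_i$ lies in $[\mu a/8,\mu a/4]$ is at least an absolute constant times $n\mu a/\sigma$, and hence at least $c_2\beta\mu\Lambda$. Choose $\mu$ so that this number equals $\delta$. For such an index $i$, we have $u_i^*=q_i/\mu\ge a/8$ and

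$$u_i^*-u_i^k=(1-\gamma\beta\mu)^ku_i^*.$$

Since $\gamma\beta\mu\le2\delta/(c_2\Lambda)$ and $\Lambda<1$, inequality (4.2) follows again. □

Both examples satisfy the accepting rule with $\kappa=3/4$. For small $\delta$ and $\varepsilon$, the count (3.18) can therefore be lowered at most by a factor that depends only on $\gamma$.

## 5 Concluding remarks

Under condition (2.1) and a Gaussian perturbation of the constant term, the convergence theorem of [8] becomes a global linear rate for the distance to the solution. The rate holds for every continuous monotone mapping and every closed convex set, whenever a solution lies within the prescribed radius. The number of iterations per contraction has the tail (3.17), whose order is attained by linear problems on a box.

The exceptional sets depend on the method only through $\lambda$. One estimate thus covers all admissible choices of directions, relaxation factors and adaptive parameters.

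The result gives no bound for an individual $q$ fixed in advance, and its absolute constants are far too large to predict practical iteration counts. We leave open the best constants, and the corresponding sharp tails for non-Gaussian perturbations.
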